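# EFFICIENCY BOUNDS FOR ARBITRARY ARRAYS OF INCIDENTAL PARAMETERS AND THE CRITICAL DIMENSION EIGHT

Claude

*Autonomous unpublished manuscript*

We study permutation-invariant estimators in models with nonrandom incidental nuisance parameters. Of the array of nuisance parameters we require only that its empirical distributions converge weakly. The efficiency bound of the full mixture model is shown to hold, in the minimax and in the convolution sense, on the arrays that differ from the given one in about $\sqrt n$ entries. This is true on any separable metric nuisance space and needs only continuity in the nuisance parameter. Asymptotic admissibility at the given array, proved by Strasser (1996a) for a special class of one-dimensional arrays, is obtained under a covering condition with the best possible exponent. It holds for all continuously $L^2$-differentiable models whose nuisance parameter has dimension at most eight. It can fail in every dimension from nine on.

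## 1. Introduction

We begin by describing the problem, the results and their relation to earlier work. The section ends with the questions that remain open.

Let $\Theta\subseteq\mathbb R^p$ be open, let $\Lambda$ be a separable metric space, and let $P_{\theta,\eta}$ be probability measures with densities $q_{\theta,\eta}(x)$, measurable in $(x,\eta)$, on a $\sigma$-finite space $(\Omega,\mathscr A,\mu)$. Each observation has its own unknown value of $\eta$, and $\theta$ is to be estimated. Fix $\theta$. For a row $\boldsymbol\eta\in\Lambda^n$ and an estimator $\kappa_n$ put

$$P_{n,s,\boldsymbol\eta}=\bigotimes_{i=1}^nP_{\theta+s/\sqrt n,\eta_i},\qquad R_n(W,s,\boldsymbol\eta)=\int W\big(\sqrt n(\kappa_n-\theta)-s\big)\,dP_{n,s,\boldsymbol\eta}.\tag{1.1}$$

Here $W$ belongs to the class $\mathscr W$ of bounded, continuous, nonnegative functions with convex symmetric sublevel sets. If the $\eta_i$ are i.i.d. with unknown law $\Gamma$, semiparametric theory gives a bound $\beta(W)$ for the expected risks. We ask whether it is also a bound for the risks (1.1).

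**DEFINITION 1.2.** An array $(\boldsymbol\eta_n)=(\eta_{ni})$ is *weakly $\Gamma$-distributed* if $n^{-1}\sum_i\delta_{\eta_{ni}}\to\Gamma$ weakly. By $U_n(r)$ we denote the set of rows that differ from $\boldsymbol\eta_n$ in at most $r$ entries. An array $(\boldsymbol\eta_n')$ is a *neighbor* of $(\boldsymbol\eta_n)$ if $\boldsymbol\eta'_n\in U_n(M\sqrt n)$ for some $M$ and all $n$.

The closest earlier result is Theorem 3.4 of Strasser (1996a). It says that a permutation-invariant estimator sequence whose limiting risks never exceed the bound on a class $\mathscr T_s$ of arrays attains the bound exactly on that class. There $\Lambda=(0,1)$, $\Gamma$ is Lebesgue measure, and the model is uniformly continuously $L^2$-differentiable in $(\theta,\eta)$. The arrays in $\mathscr T_s$ have distinct entries and relatively compact empirical processes. Strasser points out that this excludes almost every realization of an i.i.d. sequence, and that his method does not readily extend to higher dimensions.

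We allow every weakly $\Gamma$-distributed array, and hence almost every i.i.d. realization. Informally, the results are as follows.

(1.3) *Suppose that the model is continuous in $\eta$. Then $\beta$ is a local minimax bound for permutation-invariant estimators over $U_n(r_n)$ as soon as $r_n/\sqrt n\to\infty$. A convolution theorem holds for such estimators if they are regular along the neighbors of the array* (Theorem 2.11).

(1.4) *Suppose that, in addition, certain covering numbers are $o(\delta^{-4})$. This is so if $\Lambda\subseteq\mathbb R^d$ is open, $d\le8$, and the model is continuously $L^2$-differentiable in $\eta$. Then a permutation-invariant estimator sequence that falls below the bound at an array exceeds it at a neighbor, possibly for another $s$ and $W$* (Theorem 3.6).

(1.5) *Assertion 1.4 becomes false if the exponent 4 or the dimension 8 is increased* (Theorem 4.1).

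**REMARK 1.6.** The question was examined by Pfanzagl (1993), who gave an example of superefficiency. Bickel and Klaassen (1986) obtain the mixture bound from a regularity requirement on the estimator which makes it regular in the mixture model. Strasser (1996b) obtains it for estimators with a property called perturbation symmetry. General tools for convolution theorems with non-i.i.d. data are developed by McNeney and Wellner (2000).

More recently, Han and Niles-Weed (2024) and Liang and Han (2025) have bounded the $\chi^2$-divergence between a randomly permuted sample and the corresponding i.i.d. mixture. Their bounds involve the $\chi^2$-capacity of the family, which we do not assume to be finite. We make no comparison with an i.i.d. sample at all.

**REMARK 1.7.** Like Strasser (1996a), we work on the $\sigma$-field of permutation-invariant sets. On this $\sigma$-field we imitate the least favorable submodel by changing about $\sqrt n$ randomly chosen entries of the row.

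For Assertion 1.3 it suffices to overwrite these entries by one fixed value. The effect is controlled by the decomposition of Hoeffding (1948); see Harchaoui, Liu and Pal (2020) for related expansions for unmatched paired samples. For Assertion 1.4 the overwriting must itself go unnoticed, so we insert copies of other entries. An inserted observation is then hidden among observations that have a mixture component in common. This device is borrowed from Feldman, McMillan and Talwar (2021).

The number eight has a simple heuristic explanation. In dimension $d$ a typical entry has another entry at distance $n^{-1/d}$. The part of its distribution that the other entry cannot imitate has mass $o(n^{-2/d})$. A copy is revealed only if the original and the copy both fall into this part. With $\sqrt n$ copies, the probability of this is $o(n^{1/2-4/d})$.

**REMARK 1.8.** Three limitations should be stated. We do not decide the case of covering numbers of exact order $\delta^{-4}$. The counterexample has a disconnected nuisance space, so it says nothing about smooth positive mixing densities on connected domains. Finally, we do not construct efficient estimators for unknown $(\theta,\Gamma)$.

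## 2. Minimax bounds for arbitrary nuisance spaces

Throughout Sections 2 and 3, $(\boldsymbol\eta_n)$ is a fixed weakly $\Gamma$-distributed array. We write $P_\eta=P_{\theta,\eta}$ and $P_i=P_{\eta_{ni}}$, and likewise for densities. For a function $f$ on $\Omega\times\Lambda$ we write $f_\eta=f(\cdot,\eta)$, $f_i=f_{\eta_{ni}}$ and $\bar f_\eta=f_\eta-P_\eta f_\eta$.

**CONDITION 2.1.** There is a measurable $\ell:\Omega\times\Lambda\to\mathbb R^p$ with

$$\sup_\eta\big\|\sqrt{q_{\theta+t,\eta}}-\sqrt{q_\eta}-\tfrac12t^T\ell_\eta\sqrt{q_\eta}\big\|_{L^2(\mu)}=o(|t|).$$

The maps $\eta\mapsto\sqrt{q_\eta}$ and $\eta\mapsto\ell_\eta\sqrt{q_\eta}$ are continuous and bounded in $L^2(\mu)$.

Let $Q(dx,d\eta)=P_\eta(dx)\Gamma(d\eta)$ and $\mathscr H=\{f\in L^2(Q):f=\bar f\}$. The components of $\ell$ lie in $\mathscr H$. Let $\mathscr H^*$ consist of those members of $\mathscr H$ which depend on $x$ only, and let $\ell^*$ be the componentwise projection of $\ell$ onto $\mathscr H^*$. Among the square integrable functions of $x$, the space $\mathscr H^*$ is the orthogonal complement of $\{E_Q(k\mid x):k\in L^2(\Gamma)\}$. Thus $\ell^*$ is the efficient score of the full mixture model.

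**CONDITION 2.2.** The matrix $I^*=\int\ell^*\ell^{*T}dQ$ is nonsingular.

We put $A^*=(I^*)^{-1}$ and $\beta(W)=\int W\,d\mathscr N(0,A^*)$.

We need two classes of bounded functions. Replace the metric of $\Lambda$ by $\min(\operatorname{dist}(\eta,\eta'),1)+\|q_\eta-q_{\eta'}\|_1$, which gives the same topology. Let $\mathscr F$ be the space of bounded measurable $f$ on $\Omega\times\Lambda$ for which $\eta\mapsto f_\eta q_\eta$ is continuous in $L^1(\mu)$. It is stable under $f\mapsto\bar f$. Let $\Phi\subseteq\mathscr F$ be spanned by the products of a bounded measurable function of $x$ and a bounded Lipschitz function of $\eta$. The space $\Phi$ is dense in $L^2(Q)$.

With $\phi\in\Phi$ we associate $J$ and $w$ by

$$J(\eta,\eta')=(\phi_\eta-\phi_{\eta'})(q_\eta\wedge q_{\eta'}),\qquad w_\eta q_\eta=\int J(\eta,\eta')\,\Gamma(d\eta'),\tag{2.3}$$

where $w_\eta=0$ on $\{q_\eta=0\}$. The map $J:\Lambda^2\to L^1(\mu)$ is antisymmetric, bounded and Lipschitz, and $w\in\mathscr F$. Weak convergence is uniform over functions with a common bound and a common Lipschitz constant. Applying this to $\eta'\mapsto\int\psi J(\eta,\eta')\,d\mu$ with $|\psi|\le1$ gives

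$$\sup_\eta\Big\|\frac1n\sum_jJ(\eta,\eta_{nj})-w_\eta q_\eta\Big\|_1\to0.\tag{2.4}$$

Let $\|\cdot\|$ be the variational norm and let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\|P-P'\|\le2h(P,P')$, and that $h^2$ is jointly convex and subadditive over products. On a product space, $\|\cdot\|_{\mathscr S}$ is the variational norm on the permutation-invariant sets, and $\simeq$ means equality on these sets.

For a row of functions $f=(f_1,\dots,f_n)$ let $\|f\|_n^2=n^{-1}\sum_iP_i|f_i|^2$. If $P_if_i=0$ and $|f_i|\le\sqrt n/2$, put $P_i^f=(1+f_i/\sqrt n)P_i$ and $V_n(f)=\bigotimes_iP_i^f$. Define $P_\eta^f$ in the same way. Then

$$\sum_ih^2(P_i^f,P_i^g)\le\|f-g\|_n^2.\tag{2.5}$$

For $b=\bar b\in\mathscr F$, Condition 2.1 and Lemma 6.1 give

$$\sum_ih^2(P_{\theta+s/\sqrt n,\eta_{ni}},P_i^b)\to\tfrac14\|s^T\ell-b\|_Q^2,\qquad\sup_\eta h^2(P_{\theta+s/\sqrt n,\eta},P_\eta^b)=O(1/n).\tag{2.6}$$

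Next we construct a least favorable family. The array may lie in a $\Gamma$-null set, so $\ell^*$ has to be truncated and centered. Fix a version of $\ell^*$ and let $a^{(m)}=\overline{\ell^*1\{|\ell^*|\le m\}}$. Then $a^{(m)}\in\mathscr F^p$ and $a^{(m)}\to\ell^*$ in $L^2(Q)$. By Lemma 6.1 we can let $m_n\to\infty$ so slowly that $m_n=o(\sqrt n)$ and that $a_n=a^{(m_n)}$ satisfies $\|a_n-a^{(m)}\|_n\to\|\ell^*-a^{(m)}\|_Q$ for every $m$. The triangle inequality yields

$$\|s^Ta_n-f\|_n\to\|s^T\ell^*-f\|_Q,\qquad f\in\mathscr F.\tag{2.7}$$

Put $V_{n,s}=V_n(s^Ta_n)$ and $\Delta_n=n^{-1/2}\sum_ia_n(x_i,\eta_{ni})$. The summands of $\Delta_n$ are uniformly small. Hence, under $V_{n,0}=P_{n,0,\boldsymbol\eta_n}$, Taylor's formula and Lindeberg's theorem give

$$\log\frac{dV_{n,s}}{dV_{n,0}}=s^T\Delta_n-\tfrac12s^TI^*s+o_P(1),\qquad\mathscr L(\Delta_n)\to\mathscr N(0,I^*).\tag{2.8}$$

The measures $V_{n,s}$ need not belong to the model. They are linked to it by Lemma 6.2, which provides, for every $s$ and $\delta>0$, functions $b=\bar b\in\mathscr F$ and $\phi\in\Phi$ such that

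$$\|s^T\ell-b\|_Q\le\delta,\qquad\|s^T\ell^*+\bar w-b\|_Q\le\delta.\tag{2.9}$$

**THEOREM 2.10.** *Assume Condition 2.1. Let $\eta^0\in\Lambda$, $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$. Let $\mathsf K_n$ be the kernel that replaces each observation, independently with probability $\varepsilon_n$, by a draw from $P_{\eta^0}$. For every $s$ and $\delta>0$ there are finitely supported priors $\pi_n$ with $\pi_n(U_n(3n\varepsilon_n))\to1$ and*

$$\limsup_n\Big\|\int P_{n,s,\boldsymbol\eta}\,\pi_n(d\boldsymbol\eta)-\mathsf K_nV_{n,s}\Big\|_{\mathscr S}\le3\delta.$$

**PROOF.** Choose $b$ and $\phi$ as in (2.9). Let $V_i$ be the $i$th factor of $V_{n,s}$. Its density is $v_i=(1+o(1))q_i$, uniformly. Put

$$J_{ij}=J(\eta_{ni},\eta_{nj}),\qquad u_i=\frac1n\sum_jJ_{ij},\qquad c_i=\int u_i\,d\mu,\qquad\varepsilon_{ni}=\varepsilon_n-\frac{c_i}{\sqrt n}.$$

For large $n$ we have $|J_{ij}|\le4\|\phi\|_\infty(v_i\wedge v_j)$. Adjoin a point $*$ to $\Omega$. By Lemma 5.1, the $\|\cdot\|_{\mathscr S}$-distance between

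$$\bigotimes_i\big((1-\varepsilon_n)V_i+\varepsilon_n\delta_*\big)\quad\text{and}\quad\bigotimes_i\big((1-\varepsilon_n)V_i+n^{-1/2}u_i\mu+\varepsilon_{ni}\delta_*\big)$$

tends to zero. The $i$th factor on the right equals $(1-\varepsilon_{ni})P_i^g+\varepsilon_{ni}\delta_*$, where $P_i^g$ has density

$$v_i+\frac{u_i-c_iv_i}{\sqrt n\,(1-\varepsilon_{ni})}.$$

Thus $g_i=s^Ta_n(\cdot,\eta_{ni})+u_i/q_i-c_i+o(1)$, uniformly. The functions $u_i/q_i$ and $w_i$ are uniformly bounded, so (2.4) implies $\|g-s^Ta_n-\bar w\|_n\to0$. By (2.7) and (2.9), $\limsup\|g-b\|_n\le\delta$.

Now replace every $*$ by an independent draw from $P_{\eta^0}$. This operation commutes with permutations and does not increase $\|\cdot\|_{\mathscr S}$. The left product becomes $\mathsf K_nV_{n,s}$. The right product becomes $\bigotimes_i((1-\varepsilon_{ni})P_i^g+\varepsilon_{ni}P_{\eta^0})$.

Let $\pi_n$ replace $\eta_{ni}$ by $\eta^0$ with probability $\varepsilon_{ni}$, independently for each $i$. Since $0\le\varepsilon_{ni}\le2\varepsilon_n$ for large $n$, Chebyshev's inequality gives $\pi_n(U_n(3n\varepsilon_n))\to1$. The mixture under $\pi_n$ is

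$$\bigotimes_i\big((1-\varepsilon_{ni})P_{\theta+s/\sqrt n,\eta_{ni}}+\varepsilon_{ni}P_{\theta+s/\sqrt n,\eta^0}\big).$$

By convexity, its squared Hellinger distance from the preceding product is at most $\sum_ih^2(P_{\theta+s/\sqrt n,\eta_{ni}},P_i^g)+O(\varepsilon_n)$. By (2.5) and (2.6), the upper limit of this expression is at most $(3\delta/2)^2$. □

We can now make Assertion 1.3 precise.

**THEOREM 2.11.** *Assume Conditions 2.1 and 2.2, and let $(\kappa_n)$ be permutation invariant.*

(i) *If $r_n/\sqrt n\to\infty$ and $W\in\mathscr W$, then*

$$\sup_{S\subset\mathbb R^p\text{ finite}}\ \liminf_n\ \max_{s\in S}\ \sup_{\boldsymbol\eta\in U_n(r_n)}R_n(W,s,\boldsymbol\eta)\ge\beta(W).$$

(ii) *Suppose that the law of $\sqrt n(\kappa_n-\theta)-s$ under $P_{n,s,\boldsymbol\eta_n'}$ converges to the same probability measure for all $s$ and all neighbors $(\boldsymbol\eta'_n)$. Then this limit is the convolution of $\mathscr N(0,A^*)$ with a probability measure.*

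**PROOF.** We use the minimax and convolution theorems of Hájek and Le Cam [van der Vaart and Wellner (1996), Theorems 3.11.5 and 3.11.2]. Under (2.8), the first says that any statistics $T_n$ satisfy

$$\sup_{S\text{ finite}}\liminf_n\max_{s\in S}\int W(T_n-s)\,dV_{n,s}\ge\beta(W).$$

The second says that if $\mathscr L(T_n-s\mid V_{n,s})$ has a limit law not depending on $s$, then $\mathscr N(0,A^*)$ is a convolution factor of this law. Both cover randomized statistics, since an independent auxiliary variable does not change (2.8).

Choose $\varepsilon_n$ as in Theorem 2.10 with $3n\varepsilon_n\le r_n$. Let $T_n$ be $\sqrt n(\kappa_n-\theta)$, evaluated after $\mathsf K_n$ has been applied to the data. Since $\delta$ in Theorem 2.10 is arbitrary, for every $s$ we have

$$\int W(T_n-s)\,dV_{n,s}\le\sup_{\boldsymbol\eta\in U_n(r_n)}R_n(W,s,\boldsymbol\eta)+o(1).$$

This proves (i).

Under the hypothesis of (ii), convergence in the bounded Lipschitz metric is uniform over $U_n(M\sqrt n)$ for fixed $s$ and $M$. Otherwise a selection of rows would give a neighbor violating the hypothesis. It is also uniform over $|s|\le M$, because Condition 2.1 gives $\|P_{n,s,\boldsymbol\eta}-P_{n,s',\boldsymbol\eta}\|\le C|s-s'|+o(1)$ uniformly. Hence it remains uniform for some $M=M_n\to\infty$. Take $r_n=M_n\sqrt n$. By Theorem 2.10, $\mathscr L(T_n-s\mid V_{n,s})$ converges to the given limit for every $s$, and (ii) follows. □

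## 3. Admissibility under a covering condition

The kernel $\mathsf K_n$ may change the sample in a detectable way. Therefore Theorem 2.10 gives no information on the risk at the array $(\boldsymbol\eta_n)$ itself. In this section we remove the kernel.

For $c\ge1$ put

$$e_c(\eta,\eta')=P_\eta\{q_\eta>c\,q_{\eta'}\}.$$

Let $N_c(U,\delta)$ be the least number of sets needed to cover $U\subseteq\Lambda$ if $e_c(\eta,\eta')\le\delta$ is required for all $\eta,\eta'$ in the same set.

**CONDITION 3.1.** There is a $c\ge1$ such that every point of $\Lambda$ has a neighborhood $U$ with $N_c(U,\delta)=o(\delta^{-4})$ as $\delta\to0$.

**PROPOSITION 3.2.** *Let $\Lambda\subseteq\mathbb R^d$ be open. Each of the following implies Condition 3.1.*

(a) *The map $\eta\mapsto\sqrt{q_\eta}\in L^2(\mu)$ is continuously differentiable, and $d\le8$.*

(b) *This map is locally Hölder continuous with exponent $\alpha>d/8$.*

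(c) *Locally, $P_\eta|q_{\eta'}/q_\eta-1|^r\le C|\eta-\eta'|^r$ for some $r>d/4$.*

Case (c) includes exponential families with natural parameter $\eta$, in any dimension.

**PROOF.** Take $c=2$ and a compact ball $U\subset\Lambda$. In case (c), Markov's inequality gives $N_2(U,\delta)=O(\delta^{-d/r})$.

On $A=\{q_\eta>2q_{\eta'}\}$ we have $q_\eta\le12(\sqrt{q_\eta}-\sqrt{q_{\eta'}})^2$. In case (b) this gives $N_2(U,\delta)=O(\delta^{-d/(2\alpha)})$.

In case (a), let $D_\eta$ be the derivative. The same inequality gives, uniformly on $U$ as $|\eta-\eta'|\to0$,

$$e_2(\eta,\eta')\le24|\eta-\eta'|^2\Big(\int_A|D_\eta|^2d\mu+o(1)\Big).$$

If $\eta,\eta'\to\eta_0$, then $P_{\eta_0}(A)\to0$ and $D_\eta\to D_{\eta_0}$. Since $\sqrt{q_\eta}\ge0$ and $\eta_0$ is an interior point, $D_{\eta_0}$ vanishes a.e. on $\{q_{\eta_0}=0\}$. Hence the integral tends to zero. By compactness, $e_2(\eta,\eta')=o(|\eta-\eta'|^2)$ uniformly on $U$. Thus $N_2(U,\delta)=o(\delta^{-d/2})$. □

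The main theorem rests on the following approximation.

**THEOREM 3.3.** *Assume Conditions 2.1 and 3.1. For every $s$ and $\delta>0$ there are $M<\infty$ and finitely supported priors $\pi_n$ with $\pi_n(U_n(M\sqrt n))\to1$ and*

$$\limsup_n\Big\|\int P_{n,s,\boldsymbol\eta}\,\pi_n(d\boldsymbol\eta)-V_{n,s}\Big\|_{\mathscr S}\le4\delta.$$

**PROOF.** Choose $b$ and $\phi$ as in (2.9), and put $K=1+2\|\phi\|_\infty$. Write $\tilde P_i=P_i^b$. Its density is $\tilde q_i=(1+O(n^{-1/2}))q_i$. Fix an integer $k\ge2$. All limits are taken with $k$ fixed, and constants denoted by $C$ do not depend on $k$.

*First we form blocks.* Let $L=2\lceil\log^2n\rceil$. By Lemma 6.3, all but $o(n)$ indices can be split into blocks $B=\{j_B,j_B'\}\cup H_B$ with $|H_B|=L$. The diameters of the sets $\{\eta_{ni}:i\in B\}$ tend to zero uniformly. With $c_1=2c^3$ we have, uniformly in $B$ and $i,l\in B$,

$$\tilde P_i\{\tilde q_i>c_1\tilde q_l\}=O(n^{-1/5}),\qquad\tilde P_{j_B}\{\tilde q_{j_B}>c_1\tilde q_{j_B'}\}=o(n^{-1/4}).\tag{3.4}$$

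Discarding fewer than $k$ blocks, we may assume that $k$ divides their number.

Let $\chi_B=\tilde q_{j_B}1\{\tilde q_{j_B}\le c_1\tilde q_l\text{ for all }l\in H_B\}$. By (3.4), $\|\chi_B-q_{j_B}\|_1\to0$ uniformly. Define

$$\nu_{BB'}=(\phi_{j_{B'}}-\phi_{j_B})_+\,(\chi_B\wedge\chi_{B'}),$$

but replace this function by zero if its integral is less than $1/k$. Put $m_{BB'}=\int\nu_{BB'}\,d\mu$. Then $m_{BB'}\le K$, and $\nu_{BB'}\le Kc_1\tilde q_l$ for all $l\in H_B\cup H_{B'}$. With $J_{BB'}=J(\eta_{nj_B},\eta_{nj_{B'}})$ we also have

$$\|\nu_{BB'}-\nu_{B'B}+J_{BB'}\|_1\le2/k+o(1).$$

*Next we collect the blocks into groups $G$ of $k$ blocks each.* For $i\in H_B$ and $B\in G$ let

$$f_i^0=\frac1k\sum_{B'\in G}\frac{\nu_{BB'}-\nu_{B'B}}{\tilde q_i},\qquad f_i=f_i^0-\tilde P_if_i^0.$$

For the remaining $o(n)$ indices put $f_i^0=f_i=0$. Note that $|f_i^0|\le Kc_1$. We claim that the grouping can be chosen so that

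$$\limsup_n\|f+\bar w\|_n^2\le Ck^{-1/2}.\tag{3.5}$$

To see this, choose it uniformly at random. The other members of the group of $B$ are then a sample of size $k-1$ drawn without replacement. Since $|J_{BB'}|\le Kq_{j_B}$, the variance bound for a sample mean can be applied at each $x$. It shows that $k^{-1}\sum_{B'\in G}J_{BB'}$ has expected $L^1$-distance at most $Ck^{-1/2}$ from the average of $J_{BB'}$ over all blocks $B'$. By (2.4) and the Lipschitz property of $J$, the latter average is within $o(1)$ of $w_iq_i$, uniformly in $B$ and $i\in B$. Hence some grouping satisfies

$$\frac1n\sum_iP_i|f_i^0+w_i|\le Ck^{-1/2}+o(1).$$

The functions involved are bounded independently of $k$, so (3.5) follows.

*Now we define the prior.* A *move* from $B$ to $B'$ picks $i\in H_B$ uniformly and replaces $\eta_{ni}$ by $\eta_{nj_{B'}}$. Independently in each group we make at most one move. The move from $B$ to $B'$ has probability $Lm_{BB'}/(k\sqrt n)$. In each group these probabilities sum to at most $KkL/\sqrt n=o(1)$. The total number of moves has mean and variance at most $K\sqrt n$, so we may take $M=2K$.

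*Finally we compute the mixture.* We do this first for the measures $\bigotimes_iP^b_{\eta_i}$. For a move with $m_{BB'}>0$, apply Lemma 5.2 to the measures $\tilde P_i$ with

$$(1,2)=(j_{B'},j'_{B'}),\quad H=H_{B'},\quad D=H_B,\quad R=\frac{\nu_{BB'}\,\mu}{m_{BB'}},\quad\gamma=\frac1{kKc_1}.$$

Its hypotheses hold by (3.4) and the small diameters of the blocks. The lemma applies to any sequence of such moves, so its error terms are uniform.

Let $\tilde\Pi_G$ be the product of the $\tilde P_i$ over the indices in the group $G$. Summing over the moves, we find that the mixture on these coordinates is $\simeq$ to

$$\Big(1+n^{-1/2}\sum_if_i(x_i)+\sigma_G\Big)\tilde\Pi_G+\rho_G.$$

Both summands are positive measures, $\int\sigma_G^2\,d\tilde\Pi_G=o(L/n)$, and $\|\rho_G\|=o(L/n)$.

The product of the measures $(1+f_i/\sqrt n)\tilde P_i$ over the group has $\tilde\Pi_G$-density $1+n^{-1/2}\sum_if_i+O(L^2/n)$, which is at least $1/2$ for large $n$. Its squared Hellinger distance from the last displayed measure is therefore at most

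$$2\|\rho_G\|+4\int\big(\sigma_G+O(L^2/n)\big)^2d\tilde\Pi_G=o(L/n).$$

There are fewer than $n/L$ groups, and $\simeq$ is preserved under products. Hence

$$\Big\|\int\bigotimes_iP^b_{\eta_i}\,\pi_n(d\boldsymbol\eta)-V_n(g)\Big\|_{\mathscr S}\to0,\qquad g_i=b_i+f_i+\frac{b_if_i}{\sqrt n}.$$

By (2.7), (2.9) and (3.5), $\limsup\|g-s^Ta_n\|_n\le\delta+Ck^{-1/4}$. So (2.5) gives $\limsup\|V_n(g)-V_{n,s}\|\le3\delta$ if $k$ is large enough. By (2.6), $\|P_{n,s,\boldsymbol\eta}-\bigotimes_iP^b_{\eta_i}\|\le\delta+o(1)$ uniformly on $U_n(M\sqrt n)$. Adding these bounds completes the proof. □

The next theorem is the main result of the paper.

**THEOREM 3.6.** *Assume Conditions 2.1, 2.2 and 3.1. Let $(\boldsymbol\eta_n)$ be any weakly $\Gamma$-distributed array. Let $(\kappa_n)$ be permutation invariant, and suppose that*

$$\limsup_nR_n(W,s,\boldsymbol\eta_n')\le\beta(W)\tag{3.7}$$

*for all $s\in\mathbb R^p$, all $W\in\mathscr W$ and all neighbors $(\boldsymbol\eta'_n)$. Then, for all $s$ and $W$,*

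$$\sqrt n(\kappa_n-\theta)-A^*\Delta_n\to0\quad\text{in }P_{n,0,\boldsymbol\eta_n}\text{-probability},\tag{3.8}$$

$$\mathscr L\big(\sqrt n(\kappa_n-\theta)\mid P_{n,s,\boldsymbol\eta_n}\big)\to\mathscr N(s,A^*),\tag{3.9}$$

$$R_n(W,s,\boldsymbol\eta_n)\to\beta(W).\tag{3.10}$$

**PROOF.** Selecting rows of nearly maximal risk shows that (3.7) holds uniformly over $U_n(M\sqrt n)$ for each $M$. By Theorem 3.3,

$$\limsup_n\int W\big(\sqrt n(\kappa_n-\theta)-s\big)\,dV_{n,s}\le\beta(W)$$

for all $s$ and $W$. Lemma 6.4 now gives (3.8).

Let $b=\bar b\in\mathscr F$. The log-likelihood ratio of $V_n(b)$ has an expansion like (2.8). It is asymptotically jointly normal with $\Delta_n$, with covariance $\int\ell^*b\,dQ$ by (2.7). By Le Cam's third lemma and (3.8), the limit law of $\sqrt n(\kappa_n-\theta)$ under $V_n(b)$ is $\mathscr N(A^*\int\ell^*b\,dQ,\,A^*)$. Let $b\to s^T\ell$ in $L^2(Q)$, and use (2.6) and $\int\ell^*\ell^TdQ=I^*$. This gives (3.9), and (3.10) follows. □

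Assertion 1.4 is the contrapositive form of this theorem.

**COROLLARY 3.11.** *Assume Conditions 2.1, 2.2 and 3.1, and let $(\kappa_n)$ be permutation invariant. Suppose that $\liminf R_n(W,s,\boldsymbol\eta_n)<\beta(W)$ for some weakly $\Gamma$-distributed array and some $s$ and $W$. Then $\limsup R_n(W',s',\boldsymbol\eta'_n)>\beta(W')$ for some neighbor of that array and some $s'$ and $W'$.*

**REMARK 3.12.** Suppose that $\ell^*$ has a version which is centered under every $P_\eta$ and square integrable uniformly in $\eta$. Then $\Delta_n-n^{-1/2}\sum_i\ell^*(x_i)\to0$ in quadratic mean, so no truncation is needed in (3.8). The second paragraph of the proof then shows that the local estimator $\theta+n^{-1}A^*\sum_i\ell^*(x_i)$ attains the bound at every weakly $\Gamma$-distributed array.

**REMARK 3.13.** The argument also yields Strasser's Theorem 3.4, with the expansion in the truncated form (3.8). His differentiability assumption implies Conditions 2.1 and 3.1. It remains to see that, for an array in $\mathscr T_s$, we need (3.7) only on $\mathscr T_s$.

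Under the prior of Theorem 3.3 the empirical process changes by $G_n^+-G_n^-$. Here $\sqrt n\,G_n^\pm(t)$ count the inserted and the deleted values up to $t$. The functions $G_n^\pm$ are monotone and have variance $O(n^{-1/2})$ at each point. A block gives an entry, or receives one, with probability at most $KL/\sqrt n$. Hence the expected increments are at most $K|t-t'|+o(1)$.

It follows that, for some $\delta_n\to0$, all increments are at most $K|t-t'|+\delta_n$ with probability tending to one. Adding functions with this property preserves relative compactness in $D(0,1)$. Ties can be broken by shifting the inserted values so little that the risks change by $o(1)$. The rows of nearly maximal risk can therefore be selected so as to form an array in $\mathscr T_s$.

## 4. Superefficiency beyond the critical dimension

We now prove Assertion 1.5. The estimator is of Hodges' type. In contrast to the classical example, its gain at one array is not paid for at any other array.

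**THEOREM 4.1.** *Let $0<\alpha\le1$ and $d>8\alpha$. Let $\Lambda\subset\mathbb R^d$ be the union of two open unit cubes at positive distance, and let $\Gamma$ be uniform on $\Lambda$. There is a model with $\Theta=(-1/4,1/4)$ that has the following properties at $\theta=0$.*

(i) *Conditions 2.1 and 2.2 hold, with $A^*=5/2$. The map $\eta\mapsto\sqrt{q_\eta}$ is Hölder continuous with exponent $\alpha$. If $\alpha=1$, the model is uniformly continuously $L^2$-differentiable in $(\theta,\eta)$.*

(ii) *There are permutation-invariant estimators that satisfy (3.7) for all $s$, all $W$ and every array whatsoever. For one weakly $\Gamma$-distributed array their risks converge to $\int W\,d\mathscr N(0,7/4)$, for all $s$ and $W$.*

**PROOF.** Write $\eta=(y,u)$, where $y=\pm1$ names the cube and $u\in(0,1)^d$. With probability $1/2$ the observation is a sign $Z=\pm1$ with mean $\theta+y/2$. Otherwise it is the triple

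$$(y,\ m,\ u+2^{-m}\xi).$$

Here the *level* $m\ge1$ is drawn with probability $\omega_m$ proportional to $4^{-\alpha m}m^{-2}$. The variable $\xi$ is independent of $m$ and has density $\psi^2$, where $\psi\ge0$ is smooth and supported in $[-1,1]^d$. Put $Z=0$ and $Y=y$ on triples, and $Y=0$ on signs.

Within one cube, the squared Hellinger distance is at most

$$C\sum_m\omega_m\min(1,4^m|u-u'|^2)\le C'|u-u'|^{2\alpha}.$$

If $\alpha=1$, then $\sum\omega_m4^m<\infty$. In that case the orthogonal series of $u$-derivatives converges uniformly in $L^2$, and its sum is uniformly continuous. The parameter $\theta$ enters only through two probabilities, which are affine in $\theta$ and bounded away from zero. This proves Condition 2.1 and the smoothness assertions.

At $\theta=0$ we have $E_Q(\ell\mid x)=Z$ and $E_Q(y\mid x)=Z/2+Y$. Moreover, $2Z-Y$ has mean $\theta$ under every $P_{\theta,\eta}$. Since

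$$Z=\tfrac25(2Z-Y)+\tfrac25(Z/2+Y),$$

it follows that $\ell^*=\frac25(2Z-Y)$ and $I^*=2/5$. This proves (i).

For (ii) consider

$$\kappa_n^*=\frac1n\sum_i(2Z_i-Y_i),\qquad\kappa_n^\circ=\frac1n\sum_i2Z_i.$$

Under $P_{n,s,\boldsymbol\eta'_n}$, for any array, $\sqrt n\kappa_n^*-s$ has the limit law $\mathscr N(0,5/2)$. Similarly, $\sqrt n\kappa_n^\circ-s-\sum_iy_i/(2\sqrt n)$ has the limit law $\mathscr N(0,7/4)$.

Let $k=\lceil\lceil n/2\rceil^{1/d}\rceil$, and divide $\{\pm1\}\times\mathbb R^d$ into lattice cells of side $1/k$. Reserve $\lceil n/2\rceil$ cells in the first cube and $\lfloor n/2\rfloor$ cells in the second. Let $\boldsymbol\eta_n$ consist of their centers. Since $k^d\sim n/2$, this array is weakly $\Gamma$-distributed.

Let $m$ be the least integer with $2^{-m}\le1/(4k)$, and put $\omega=\omega_m$. Then $\omega\asymp n^{-2\alpha/d}(\log n)^{-2}$, so that

$$\omega\to0,\qquad\sqrt n\,\omega^2\to\infty.$$

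Let $E_n$ be the event that all observations of level $m$ lie in reserved cells, no two in the same cell. Put $\kappa_n=\kappa_n^\circ$ on $E_n$ and $\kappa_n=\kappa_n^*$ otherwise. Under $\boldsymbol\eta_n$ the event $E_n$ is certain and $|\sum y_i|\le1$. This gives the limit with variance $7/4$.

Now take an arbitrary row, and put $t=(|\sum y_i|-1)/2$. One of the cubes contains at least $t$ more entries than reserved cells. An observation of level $m$ from a given entry can reach at most $2^d$ cells. Assign the entry to a cell of conditional probability at least $2^{-d}$. We can then find at least $t/2$ disjoint sets of indices, each of which is either a single index assigned to an unreserved cell or a pair assigned to the same cell. Independently, each of these sets violates $E_n$ with probability at least $(2^{-d-1}\omega)^2$. Thus

$$P(E_n)\le\exp(-2^{-2d-3}\omega^2t).$$

Along a subsequence on which $|\sum y_i|/\sqrt n$ stays away from zero, $P(E_n)\to0$, and the risk tends to $\beta(W)$.

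It remains to treat subsequences on which $\sum y_i/\sqrt n\to0$. Replace every observation of level $m$ by an independent draw from its law conditioned on not being of level $m$. The new sample is independent of $E_n$. The centered versions of $\sqrt n\kappa_n^*$ and $\sqrt n\kappa_n^\circ$ change by variables of variance $O(\omega)$. Hence both are asymptotically independent of $E_n$, and the risk equals

$$P(E_n)\int W\,d\mathscr N(0,7/4)+\big(1-P(E_n)\big)\beta(W)+o(1)\le\beta(W)+o(1).\qquad\square$$

**REMARK 4.2.** The choice $\alpha=1$ shows that Theorem 3.6 fails for continuously differentiable models in each dimension $d\ge9$. In general the example has $N_2(\Lambda,\delta)=O(\delta^{-d/(2\alpha)})$. Hence the exponent 4 in Condition 3.1 cannot be increased, and for $d\le8$ the Hölder threshold $d/8$ in Proposition 3.2 cannot be lowered.

Theorem 2.11 does apply to the example, so the minimax bound can hold where admissibility fails. The order of its radius is also the right one. If $r_n=o(\sqrt n)$, then $\kappa_n^\circ$ has the limit law $\mathscr N(0,7/4)$ uniformly on $U_n(r_n)$.

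## 5. Product measures on the symmetric σ-field

This section contains the two comparison lemmas used above. They do not refer to the parametric model.

**LEMMA 5.1.** *Let $V_1,\dots,V_n$ be probability measures with $\mu$-densities $v_i$. Let $J_{ij}=-J_{ji}$ be measurable functions with $|J_{ij}|\le K(v_i\wedge v_j)$. Put $u_i=n^{-1}\sum_jJ_{ij}$ and $c_i=\int u_i\,d\mu$. Suppose that $0<2K/\sqrt n\le\varepsilon\le1/4$. On $\Omega\cup\{*\}$ define*

$$V_{i,t}=(1-\varepsilon)V_i+\varepsilon\delta_*+\frac t{\sqrt n}(u_i\mu-c_i\delta_*),\qquad0\le t\le1.$$

*Then*

$$\Big\|\bigotimes_iV_{i,1}-\bigotimes_iV_{i,0}\Big\|_{\mathscr S}\le\frac{2K}{\sqrt{n\varepsilon}}.$$

**PROOF.** The $V_{i,t}$ are probability measures, and $V_{i,t}\ge\frac12V_i+\frac\varepsilon2\delta_*$. Let $T$ be permutation invariant with $|T|\le1$. Fix $t$, and let $E$ denote expectation under $\bigotimes_iV_{i,t}$. Conditional expectations are defined at every point by integrating out the other coordinates. The first terms of Hoeffding's decomposition are

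$$T_i(x)=E(T\mid x_i=x)-ET,$$

$$T_{ij}(x,y)=E(T\mid x_i=x,x_j=y)-T_i(x)-T_j(y)-ET.$$

They are orthogonal components of $T$, so $\sum_{i<j}ET_{ij}^2\le1$.

Put $d_i(x)=T_i(x)-T_i(*)$. By the invariance of $T$, the function $E(T\mid x_i=x,x_j=y)$ is symmetric in $(x,y)$. Taking $y=*$ gives

$$d_i(x)-d_j(x)=T_{ij}(*,x)-T_{ij}(x,*).$$

Therefore

$$\int(d_i-d_j)^2(v_i\wedge v_j)\,d\mu\le2\int T_{ij}(*,\cdot)^2\,dV_j+2\int T_{ij}(\cdot,*)^2\,dV_i\le\frac8\varepsilon ET_{ij}^2.$$

The product rule and the antisymmetry of $J$ give

$$\frac d{dt}ET=n^{-1/2}\sum_i\int d_iu_i\,d\mu=n^{-3/2}\sum_{i<j}\int(d_i-d_j)J_{ij}\,d\mu.$$

By the Cauchy–Schwarz inequality, the modulus of this derivative is at most

$$n^{-3/2}K\,(n^2/2)^{1/2}(8/\varepsilon)^{1/2}=\frac{2K}{\sqrt{n\varepsilon}}.$$

Integration over $t$ finishes the proof. □

The second lemma linearizes the replacement of one factor by a copy of another. All its objects depend on $n$, except for the constants $c\ge1$ and $0<\gamma\le1$.

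**LEMMA 5.2.** *Let $\{1,2\}$, $H$ and $D$ be disjoint index sets with $|H|=|D|=L=2\lceil\log^2n\rceil$. For each index $l$ let $P_l$ be a probability measure with density $q_l$. Assume that, uniformly in $l\in H$ and $j=1,2$,*

$$\|P_1-P_l\|=o(1),\qquad P_j\{q_j>cq_l\}=O(n^{-1/5}),\qquad P_1\{q_1>cq_2\}=o(n^{-1/4}).$$

*Let $R$ be a probability measure with $\gamma R\le P_l$ for $l\in H\cup D$, and put $r_l=dR/dP_l$. Let $\Pi$ be the product of all $P_l$. Let $\Pi^{(i)}$ be the same product with $P_i$ replaced by $P_1$. Then*

$$\frac1L\sum_{i\in D}\Pi^{(i)}\simeq Z\,\Pi+\rho,$$

*where $Z\ge0$, $\rho\ge0$, $\|\rho\|=o(n^{-1/2})$ and*

$$Z=1+\frac1L\sum_{i\in D}\big(r_i(x_i)-1\big)-\frac1L\sum_{l\in H}\big(r_l(x_l)-1\big)+\sigma,\qquad\int\sigma^2d\Pi=o(1/L).$$

**PROOF.** Fix $i\in D$. *We first rearrange the coordinates $i,1,2$.* For $j=1,2$ let

$$F_j=\{q_j>cq_l\text{ for some }l\in H\},\qquad S_j=1_{F_j}P_j,\qquad C_j=P_j-S_j.$$

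Then $C_j\le cP_l$ for $l\in H$, and $\|S_j\|=O(Ln^{-1/5})$. Split $S_1=S'+S''$, where $S''=1\{q_1>cq_2\}S_1$. Then $S'\le cP_2$ and $\|S''\|=o(n^{-1/4})$.

Up to $\simeq$, tensor products commute. Hence $P_1\otimes P_1\simeq C_1\otimes(P_1+S_1)+S_1\otimes S_1$ and $S_1\otimes S_1\simeq S''\otimes S''+S'\otimes(S'+2S'')$. With $P_2=C_2+S_2$ this gives $P_1\otimes P_1\otimes P_2\simeq\Xi+\rho_0$, where

$$\Xi=C_1\otimes(P_1+S_1)\otimes P_2+C_2\otimes(S'+2S'')\otimes S',$$

$$\rho_0=S''\otimes S''\otimes P_2+S_2\otimes(S'+2S'')\otimes S'.$$

We have $\|\rho_0\|=o(n^{-1/2})+O(L^3n^{-3/5})=o(n^{-1/2})$. For $l\in H$ the measure $\Xi$ has a density $\xi_l(x_l,x_1,x_2)$ with respect to $P_l\otimes P_1\otimes P_2$, and

$$0\le\xi_l-\frac{dC_1}{dP_l}(x_l)\le3c^21_{F_1}(x_1),\qquad\xi_l\le4c^2.\tag{5.3}$$

*Next we hide the $i$th coordinate in $H$.* Attach marks $I_l\in\{0,1\}$ to the indices $l\in H$. Given the observations, they are independent with $P(I_l=1\mid x)=\gamma r_l(x_l)$. Then $N=\sum I_l$ is binomial with parameters $L$ and $\gamma$, and a marked observation has law $R$.

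Start from $\Xi$ on the coordinates $(i,1,2)$, with all other factors unchanged. The event $N=0$ has mass at most $(1-\gamma)^L=o(n^{-1/2})$. We put it into $\rho$, together with the contribution of $\rho_0$. If $N\ge1$, choose a marked index $l$ uniformly and interchange $x_i$ and $x_l$. This does not affect permutation-invariant sets.

For a given $l$, the interchange turns $\Xi(dx_i,dx_1,dx_2)\,\gamma R(dx_l)$ into $\Xi(dx_l,dx_1,dx_2)\,\gamma R(dx_i)$. The probability of choosing $l$, if it is marked, is $1/(1+N-I_l)$, which depends only on the other marks. The resulting measure therefore has $\Pi$-density $r_i(x_i)E(V\mid x)$, where

$$V=\gamma\sum_{l\in H}\frac{\xi_l}{1+N-I_l}.$$

Averaging over $i$ gives $Z=E(UV\mid x)$ with $U=L^{-1}\sum_{i\in D}r_i(x_i)$.

*It remains to expand $UV$.* Norms refer to $\Pi$ together with the marks. Put

$$\bar\xi=\frac1L\sum_{l\in H}\xi_l,\qquad\zeta=\frac{1+N}{\gamma L}-1,\qquad Y=\frac1{1+\zeta}.$$

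Only marked indices contribute to $V-\bar\xi Y$, and (5.3) gives $0\le V-\bar\xi Y\le4c^2Y/L$. The variables $U$, $\bar\xi$ and $\zeta$ are uniformly bounded. We always have $Y\le L$, and $Y\le2$ outside an event of probability at most $e^{-\gamma L/8}$.

The variables $(dC_1/dP_l)(x_l)$ are independent. They have mean $1-\|S_1\|$ and variance at most $c\|C_1-P_l\|=o(1)$. Since $\|S_1\|=o(1/L)$, (5.3) implies $\|\bar\xi-1\|_2=o(L^{-1/2})$. Consequently,

$$\|UV-UY\|_2=o(L^{-1/2}).$$

Finally, $Y=1-\zeta+\zeta^2Y$, and both $\|U-1\|_4$ and $\|\zeta\|_4$ are $O(L^{-1/2})$. Hence $\|UY-(U-\zeta)\|_2=O(1/L)$. Taking conditional expectations and using

$$E(\zeta\mid x)=\frac1L\sum_{l\in H}\big(r_l(x_l)-1\big)+\frac1{\gamma L}$$

proves the expansion of $Z$. □

## 6. Auxiliary lemmas

We return to the notation of Sections 2 and 3 and assume Condition 2.1.

**LEMMA 6.1.** *If $f$ is a linear combination of members of $\mathscr F$ and components of $\ell$, then $\|f\|_n\to\|f\|_Q$.*

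**PROOF.** For $f\in\mathscr F$,

$$P_{\eta'}|f_\eta-f_{\eta'}|\le\|f_\eta q_\eta-f_{\eta'}q_{\eta'}\|_1+\|f\|_\infty\|q_\eta-q_{\eta'}\|_1\to0\qquad(\eta\to\eta').$$

Since $f$ is bounded, $\eta\mapsto f_\eta\sqrt{q_\eta}$ is continuous in $L^2(\mu)$. The same holds for $\ell$ by assumption. Thus $\eta\mapsto P_\eta f_\eta^2$ is bounded and continuous for every $f$ in the statement, and weak convergence applies. □

**LEMMA 6.2.** *For every $s$ and $\delta>0$ there are $b=\bar b\in\mathscr F$ and $\phi\in\Phi$ satisfying (2.9).*

**PROOF.** The functions $\bar w$ obtained from $\phi\in\Phi$ form a linear subspace of $\mathscr H$. Let $g\in\mathscr H$ be orthogonal to it. By (2.3), for every $\phi\in\Phi$,

$$0=\int gw\,dQ=\frac12\iiint(g_\eta-g_{\eta'})(\phi_\eta-\phi_{\eta'})(q_\eta\wedge q_{\eta'})\,d\mu\,\Gamma(d\eta)\Gamma(d\eta').$$

The right side is continuous in $\phi\in L^2(Q)$, so it also vanishes for $\phi=g$. Hence $g(x,\eta)=g(x,\eta')$ for almost all triples with $q_\eta(x)q_{\eta'}(x)>0$. The conditional variance of $g$ given $x$ is therefore zero, and $g\in\mathscr H^*$.

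Since $s^T(\ell-\ell^*)\in\mathscr H$ is orthogonal to $\mathscr H^*$, it lies in the closure of the subspace. Choose $\bar w$ within $\delta/2$ of it. Then choose $b=\bar\psi$, where $\psi\in\Phi$ is within $\delta/2$ of $s^T\ell$. □

**LEMMA 6.3.** *Assume Condition 3.1, and let $L=2\lceil\log^2n\rceil$. All but $o(n)$ indices can be split into blocks $B$ of size $L+2$, each with two distinguished indices $j_B\ne j_B'$, such that, uniformly in $B$ and $i,l\in B$,*

$$\operatorname{dist}(\eta_{ni},\eta_{nl})=o(1),\qquad e_{c^3}(\eta_{ni},\eta_{nl})\le3c^2n^{-1/5},\qquad e_c(\eta_{nj_B},\eta_{nj'_B})=o(n^{-1/4}).$$

**PROOF.** Fix $k\ge1$. By separability there are finitely many open sets of diameter at most $1/k$ which satisfy the covering bound and whose union has $\Gamma$-measure greater than $1-1/k$. For large $n$ they contain all but $n/k$ entries of the row. Assign each such entry to one set containing it, and treat the sets separately.

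Divide a set into $o(n)$ classes on which $e_c\le n^{-1/4}/k$, and form pairs of indices within the classes. This leaves out $o(n)$ indices. Next divide the set into $o(n^{4/5})$ classes on which $e_c\le n^{-1/5}$. Sort the pairs by the class of their first member, and combine $L/2+1$ pairs of the same class into a block. This leaves out $o(Ln^{4/5})$ indices. Distinguish one pair in each block.

Two indices of a block are joined by at most three steps with $e_c\le n^{-1/5}$. The bound on $e_{c^3}$ now follows from the elementary inequality

$$e_{cc'}(\eta,\eta'')\le e_c(\eta,\eta')+c\,e_{c'}(\eta',\eta'').$$

For large $n$ at most $2n/k$ indices have been left out. Let $k\to\infty$ sufficiently slowly. □

The last lemma is known in substance; see Hájek (1972) and Strasser (1996a), Remark 1.5. We include a short proof.

**LEMMA 6.4.** *Assume (2.8) and Condition 2.2. If $\limsup\int W(T_n-s)\,dV_{n,s}\le\beta(W)$ for all $s$ and $W$, then $T_n-A^*\Delta_n\to0$ in $V_{n,0}$-probability.*

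**PROOF.** Fix $a\ne0$. Put $\tau^2=a^TA^*a$ and $X_n=a^TA^*\Delta_n$. We use the parameters $s=tA^*a/\tau^2$ and the losses $\min((a^Tz)^2,m)$.

The hypothesis at $t=0$ shows that $a^TT_n$ is tight. Let $(T,X)$ be the limit in law of $(a^TT_n,X_n)$ along a subsequence. By Le Cam's third lemma, the limit law under the parameter $t$ has density $\exp(tX/\tau^2-t^2/(2\tau^2))$ with respect to the one for $t=0$. Under it, $X\sim\mathscr N(t,\tau^2)$, and letting $m\to\infty$ gives $E_t(T-t)^2\le\tau^2$.

Hence $(T+X)/2$ has quadratic risk at most $\tau^2-\frac14E_t(T-X)^2$. Its conditional expectation given $X$ does not depend on $t$ and has no larger risk. But $X$ is admissible for the mean of a one-dimensional normal law under quadratic loss [Blyth (1951)]. Thus $T=X$ almost surely. Since $a$ and the subsequence were arbitrary, the lemma follows. □
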